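# Strong consistency of fuzzy set-valued M-estimators of location in the supremum metric

Claude

*Autonomous unpublished manuscript*

**Abstract** Sinova and Van Aelst showed that fuzzy-valued M-estimators of location are strongly consistent in the $L^2$-type metric that defines them, provided the referential is compact and the M-location value is unique. For those of their losses that have a finite, continuous, non-increasing weight function, including Tukey's, Hampel's and Huber's, we prove convergence uniformly over all levels. A weighted first moment replaces the compact referential, and uniqueness is not needed. At a unique non-degenerate minimum with fixed tuning, a weaker integral test is sufficient. The test is also necessary when the asymptotic variance in the directions of the data is bounded away from zero. If such a minimum is a bounded fuzzy set, a moment of order $1/2$ suffices for Tukey's loss and one of order $2/3$ for Hampel's, and neither order can be lowered. Under a stronger moment condition, Tukey's estimator for a mid/spr metric has a Gaussian limit in the supremum norm at such a minimum.

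**Key words:** random fuzzy set, location M-estimator, biweight loss function, supremum metric, strong consistency, integral test

## 1 Introduction

Random fuzzy sets [13] describe experiments whose outcomes are imprecise. Their location can be estimated robustly by minimizing an average loss of $L^2$-type distances $D$ to the observations. These M-estimators were introduced by Sinova, Gil and Van Aelst [15], building on Kim and Scott [6]. Sinova and Van Aelst [17, Theorem 2] established their strong consistency in $D$ when all data lie in a compact convex referential and the M-location value exists and is unique. Their loss may be subadditive and unbounded, lie between two parallel lines, or be bounded, as Tukey's biweight is.

The theory has since been developed for Hilbert-valued and multidimensional fuzzy data [16, 18]. There are also general strong laws for Fréchet-type means [1, 12, 14], including Jaffe's for power losses in infinite dimensions [5]. These results measure the error in the metric that defines the estimator. For fuzzy sets this is a real limitation, because $D$-convergence implies convergence of neither the supports nor the cores. All levels are controlled at once by the supremum metric $d_\infty$. Strong laws in $d_\infty$ are known for the Aumann-type mean [2, 11]. One was recently obtained for maximizers of the fuzzy halfspace depth, under continuity and uniqueness assumptions [4, Theorem 3.9]. We know of none for the M-estimators of [17].

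This paper strengthens the conclusion of [17, Theorem 2] to $d_\infty$-convergence for losses with a finite, continuous, non-increasing weight function. Some restriction on the loss is unavoidable. Compactness is replaced by a weighted first moment, existence becomes a conclusion, uniqueness is dropped, and the tuning factor may be estimated. We then determine how much integrability is needed at a unique non-degenerate minimum, through a test that is exact under a variance condition. For Tukey's loss, even observations of zero population weight can make the supports of the estimates explode.

Section 2 sets out the framework. Section 3 contains the consistency theorems and a central limit theorem. Section 4 gives examples showing sharpness, and Section 5 concludes.

## 2 Location M-estimators and their representation as weighted means

Let $\mathcal F=\mathcal F_c^*(\mathbb R^p)$ consist of the fuzzy sets $U$ whose levels $U_\alpha$, $0\le\alpha\le1$, are non-empty, compact and convex, $U_0$ being the closed support. We identify $U$ with its support function
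$$U(u,\alpha)=\max_{x\in U_\alpha}u\cdot x,\qquad (u,\alpha)\in\mathbb I=\mathbb S^{p-1}\times[0,1].$$
This identification preserves sums and non-negative multiples. The supremum over $\alpha$ of the Hausdorff distances between levels is $d_\infty(U,V)=\|U-V\|_\infty$, and $(\mathcal F,d_\infty)$ is complete but not separable [3]. The function $U$ is $\|U\|_\infty$-Lipschitz in $u$. In $\alpha$ it is non-increasing, left-continuous, and right-continuous at $0$.

Let $d_2$ be the $L^2$ distance for the uniform probability on $\mathbb I$. As in [17], $D(U,V)=\|U-V\|$ comes from an inner product on the linear span of $\mathcal F$ and is topologically equivalent to $d_2$ on $\mathcal F$. The mid/spr metrics $D^\ell_\theta$ of [19] are examples. The completion $H$ of the span is a separable Hilbert space, and random fuzzy sets are the $D$-Borel random elements of $\mathcal F$ [8]. Convergence in $d_\infty$ implies convergence in $D$.

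The linear functional $m(U)=\int U(u,0)\,du$ satisfies, for some constant $C_0$,
$$0\le m(U)\le\|U\|_\infty\le C_0\,(m(U)+\|U\|),\qquad U\in\mathcal F.\tag{1}$$
Indeed, $U_0$ contains a segment of length $\operatorname{diam}U_0$, so $\operatorname{diam}U_0\le Cm(U)$. Any $x\in U_1$ satisfies $(u\cdot x)_+\le|U(u,\alpha)|$, so $|x|\le Cd_2(U,0)$. Finally, $d_2(U,0)\le C\|U\|$ by topological equivalence and homogeneity.

Except in Example 2, the loss satisfies the following assumptions.

- **(L1)** $\rho(r)=\int_0^r t\phi(t)\,dt$, where $\phi\ge0$ is continuous and non-increasing, with $\phi(0)=1$. We put $\phi(r)=1$ for $r<0$.
- **(L2)** $\rho(r+t)-\rho(r)\le C_\rho(1+\rho(t))$ for some $C_\rho$ and all $r,t\ge0$.

Each of the three alternatives in [17, Theorem 2] implies (L2). Assumption (L1) holds for Tukey's weight $(1-r^2/c^2)_+^2$, Huber's weight $\min\{1,a/r\}$, and Hampel's weight $\min\{1,\ a/r,\ a(c-r)_+/((c-b)r)\}$.

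Since $(r-\frac12)\phi(r)\le\rho(r)-\rho(r-1)$ for $r\ge1$, the constant $B=\sup_{r\ge0}r\phi(r)$ is finite. It bounds the norm of $\psi(y)=\phi(\|y\|)y$, the gradient of $y\mapsto\rho(\|y\|)$. For a Borel probability $\mu$ on $H$, put
$$J_\mu(z)=\int[\rho(\|x-z\|)-\rho(\|x\|)]\,d\mu(x),\qquad W_\mu(z)=\int\phi(\|x-z\|)\,d\mu(x),$$
and $M(\mu)=\arg\min_HJ_\mu$. The function $J_\mu$ is finite and $B$-Lipschitz.

**Definition 1.** Let $\mathcal X,\mathcal X_1,\mathcal X_2,\dots$ be independent random fuzzy sets with common law $P$, and let $\tau_n>0$ be random tuning factors with $\tau_n\to1$ a.s. The *M-location set* and the set of *M-estimates* are
$$M=M(P),\qquad M_n=\arg\min_{z\in H}\sum_{i=1}^n\rho(\|\mathcal X_i-z\|/\tau_n).$$

Fixed tuning means $\tau_n=1$. An estimated biweight constant $c_n$ that converges a.s. to $c>0$ corresponds to $\tau_n=c_n/c$.

The next lemma is preparatory. Formula (2) is the Representer Theorem of [6, 15, 17], and the rest is an analogue of the continuity theorem in [5].

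**Lemma 1.** *Let $\mu_n\to\mu$ weakly and $z_n\in M(\mu_n)$. Then $\liminf W_{\mu_n}(z_n)>0$, and $(z_n)$ is relatively compact in $H$ with all cluster points in $M(\mu)$. Moreover, every $z\in M(\mu)$ satisfies $W_\mu(z)>0$ and*
$$z=\frac1{W_\mu(z)}\int\phi(\|x-z\|)\,x\,d\mu(x).\tag{2}$$

*Proof.* The sequence $(\mu_n)$ is tight. If $\rho$ is bounded, choose $x_0$ in the support of $\mu$ and $r$ such that $\int\rho(\|x-x_0\|)d\mu<\rho(r)<\sup\rho$. Then $\phi(r)>0$. Minimality of $z_n$ and Markov's inequality give $\liminf\mu_n(\|x-z_n\|\le r)>0$. Hence $(z_n)$ is bounded and $\liminf W_{\mu_n}(z_n)>0$.

If $\rho$ is unbounded, choose $K$ with $\mu_n(\|x\|>K)\le1/(2+2C_\rho)$ for all $n$. The integrand of $J_{\mu_n}(z)$ is at least $\rho(\|z\|)-2BK$ on $\|x\|\le K$, and at least $-C_\rho(1+\rho(\|z\|))$ elsewhere. Thus
$$0\ge J_{\mu_n}(z_n)\ge\tfrac12\rho(\|z_n\|)-2BK-1.$$
Again $(z_n)$ is bounded, and $\liminf W_{\mu_n}(z_n)>0$ because $\phi$ is now everywhere positive.

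Constant sequences give $W_\mu(z)>0$, and (2) is the equation $\nabla J_\mu(z)=0$. The integrand in (2) has norm at most $B+\|z\|$. Its integral over a compact set $\mathcal K$ lies in the compact set $\overline{\rm conv}(\mathcal K\cup\{0\})$. Tightness therefore makes $(z_n)$ totally bounded. The $B$-Lipschitz functions $J_{\mu_n}$ converge pointwise to $J_\mu$, so cluster points minimize $J_\mu$. ∎

Projection onto the convex hull of the sample increases no distance to an observation, so $M_n\ne\emptyset$. The empirical laws of $\mathcal X_i/\tau_n$ converge weakly to $P$ a.s. Lemma 1 now shows that $M$ is non-empty and compact, and that every $z\in M_n$ satisfies
$$z=\frac{\sum_iw_i(z)\mathcal X_i}{\sum_iw_i(z)},\qquad w_i(z)=\phi(\|\mathcal X_i-z\|/\tau_n).\tag{3}$$
It also gives, almost surely,
$$\sup_{z\in M_n}\inf_{g\in M}\|z-g\|\to0,\qquad \liminf_n\inf_{z\in M_n}\frac1n\sum_iw_i(z)>0.\tag{4}$$
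By (3), $M_n\subset\mathcal F$, so these are the estimates of [17]. By (2), $M$ lies in the closure of $\mathcal F$. Hence $M\cap\mathcal F$ is exactly the set of minimizers of $J_P$ over $\mathcal F$.

## 3 Properties of fuzzy-valued location M-estimators in the supremum metric

The first step is a compactness property that allows the weights to depend arbitrarily on the sample. The partition of the levels is borrowed from the strong law for the mean [2, 11].

**Lemma 2.** *Let $\Lambda\ge0$ be measurable with $E\Lambda(\mathcal X)<\infty$. Almost surely, the following holds for all arrays $w_{ni}\in[0,1]$. If $\liminf n^{-1}\sum_{i\le n}w_{ni}>0$, and $w_{ni}\|\mathcal X_i\|_\infty\le\Lambda(\mathcal X_i)$ for all large $n$ and all $i\le n$, then the means $\sum_iw_{ni}\mathcal X_i/\sum_iw_{ni}$ form a relatively compact sequence in $(\mathcal F,d_\infty)$.*

*Proof.* By completeness, it suffices to show that $G_n=n^{-1}\sum_iw_{ni}\mathcal X_i$ is totally bounded. Fix a rational $\varepsilon>0$ and choose $K$ with $E[\Lambda(\mathcal X);\|\mathcal X\|_\infty>K]<\varepsilon$. Let primes indicate that observations with $\|\mathcal X_i\|_\infty>K$ are replaced by $0$. By the strong law, $\|G_n-G_n'\|_\infty<\varepsilon$ for large $n$.

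Take a finite $\varepsilon/K$-net of $\mathbb S^{p-1}$. For $u$ in the net, $f(\alpha)=E\mathcal X'(u,\alpha)$ is bounded, non-increasing and left-continuous. So there are $0=\alpha_0<\dots<\alpha_l=1$ with $f(\alpha_{j-1}+)-f(\alpha_j)<\varepsilon$. Whatever the weights, the oscillation of $G'_n(u,\cdot)$ on $(\alpha_{j-1},\alpha_j]$ is at most
$$\frac1n\sum_{i\le n}[\mathcal X_i'(u,\alpha_{j-1}+)-\mathcal X_i'(u,\alpha_j)],$$
which is a.s. eventually below $\varepsilon$. Also, $G'_n$ is bounded by $K$, is $K$-Lipschitz in $u$, and is right-continuous at $\alpha=0$. Thus $G_n$ is eventually within $3\varepsilon$ of a bounded subset of a fixed finite-dimensional space of step functions. The exceptional null sets do not depend on the weights. ∎

**Lemma 3.** *A point $g\in M$ belongs to $\mathcal F$ if and only if $E[\phi(\|\mathcal X-g\|)\|\mathcal X\|_\infty]<\infty$. In that case (2), with $\mu=P$ and $z=g$, holds pointwise on $\mathbb I$.*

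*Proof.* Put $w(U)=\phi(\|U-g\|)$. By (2) and the strong law in $H$,
$$G_n=\sum_{i\le n}w(\mathcal X_i)\mathcal X_i\Big/\sum_{i\le n}w(\mathcal X_i)\to g\quad\text{a.s.}$$
If the expectation is finite, Lemma 2 gives $g\in\mathcal F$ and $d_\infty(G_n,g)\to0$. The scalar strong law then gives the pointwise identity.

Conversely, let $g\in\mathcal F$. The linear functionals $m_t(U)=t^{-1}\int_0^t\!\int U(u,\alpha)\,du\,d\alpha$ are $d_2$-continuous and non-negative on $\mathcal F$. Taking limits in $m_t(G_n)$ gives
$$E[w(\mathcal X)m_t(\mathcal X)]=m_t(g)\,Ew(\mathcal X)\le\|g\|_\infty.$$
As $t\downarrow0$ we have $m_t\uparrow m$, so $E[w(\mathcal X)m(\mathcal X)]<\infty$. Now use (1) and $w(U)\|U\|\le B+\|g\|$. ∎

**Theorem 1.** *Assume (L1) and (L2), and let $\tau_n\to1$ a.s. Suppose that for each $g\in M$ there is $\eta\in(0,1)$ such that*
$$E\big[\|\mathcal X\|_\infty\,\phi\big((1-\eta)\|\mathcal X-g\|-\eta\big)\big]<\infty.\tag{5}$$
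*Then $\emptyset\ne M\subset\mathcal F$ and*
$$\sup_{z\in M_n}\inf_{g\in M}d_\infty(z,g)\to0\quad\text{a.s.}$$

*Proof.* Lemma 3 gives $M\subset\mathcal F$. Cover the compact set $M$ by finitely many open balls of $H$, with centres $g_j\in M$ and radii $\eta_j$ as in (5). Define
$$\Lambda(U)=\|U\|_\infty\max_j\phi\big((1-\eta_j)\|U-g_j\|-\eta_j\big).$$
Almost surely, for large $n$, these balls cover $M_n$ and $1/\tau_n\ge1-\min_j\eta_j$. Then $w_i(z)\|\mathcal X_i\|_\infty\le\Lambda(\mathcal X_i)$ for all $z\in M_n$ and $i\le n$. By (3), (4) and Lemma 2, every sequence $z_n\in M_n$ is relatively compact for $d_\infty$. Its cluster points are also $D$-cluster points, so they lie in $M$. ∎

Condition (5) holds whenever $E\|\mathcal X\|_\infty<\infty$. If the data have supports in a compact convex set $A$, so do the elements of $M_n$ and $M$, by (3) and Lemma 3. Theorem 1 therefore contains [17, Theorem 2] for our losses, with $d_\infty$ in place of $D$.

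For Tukey's and Hampel's losses, (5) only asks that $E[\|\mathcal X\|_\infty;\|\mathcal X-g\|\le c']<\infty$ for some $c'>c$. For Huber's loss, both (5) and the condition of Lemma 3 reduce to $E[\|\mathcal X\|_\infty/(1+\|\mathcal X\|)]<\infty$. Thus the conclusion of Theorem 1 holds for Huber's estimator as soon as one M-location value exists in $\mathcal F$.

This last statement fails for Tukey's loss. To find the right condition, we use the following regularity assumption.

- **(R)** $\tau_n=1$ and $M=\{g\}$. The derivative $\rho'$ is Lipschitz, $\phi$ is differentiable at $\|\mathcal X-g\|$ a.s. on $\{\mathcal X\neq g\}$, and the Hessian $\Gamma=E\psi'(\mathcal X-g)$ is invertible.

Here $\psi'(0)=\mathrm{Id}$ and $\psi'(y)h=\phi(\|y\|)h+\phi'(\|y\|)\langle y,h\rangle y/\|y\|$. The smoothness requirements are automatic for Tukey's loss. For Hampel's, they say that $\|\mathcal X-g\|$ has no atom at $a$, $b$ or $c$.

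Write $R(U)=\|U-g\|$. Put $N(0)=0$, and for $U\ne0$ let $N(U)$ be the unique positive solution of
$$N=\|U\|_\infty\,\phi\big(R(U)-N^{-1/2}\big).\tag{6}$$
The right-hand side is continuous and non-increasing in $N$, and it equals $\|U\|_\infty$ for small $N$. So $N(U)$ is well defined and measurable, with
$$\|U\|_\infty\phi(R(U))\le N(U)\le\|U\|_\infty.\tag{7}$$
Informally, $N(U)$ is the largest sample size $n$ at which the single observation $U$ has an effect of order one in $d_\infty$, if the centre is displaced towards it by $n^{-1/2}$.

Finally, put $\xi=\psi(\mathcal X-g)$ and $v_U=(U-g)/R(U)$, with $v_g=0$. Define
$$\sigma^2(U)=E\langle v_U,\Gamma^{-1}\xi\rangle^2,$$
the asymptotic variance of the estimator in the direction of $U$.

**Theorem 2.** *Assume (L1), (L2) and (R).*

*(a) If $EN(\mathcal X)<\infty$, then $g\in\mathcal F$ and $\sup_{z\in M_n}d_\infty(z,g)\to0$ a.s.*

*(b) If $E[N(\mathcal X);\sigma(\mathcal X)\ge\sigma_0]=\infty$ for some $\sigma_0>0$, then $\limsup_n\inf_{z\in M_n}\|z\|_\infty=\infty$ a.s.*

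*In particular, if $\sigma(\mathcal X)$ is a.s. bounded below by a positive constant on $\{\mathcal X\ne g\}$, the M-estimator is strongly consistent in $d_\infty$ if and only if $EN(\mathcal X)<\infty$.*

Although the conclusion is almost sure, (6) contains no iterated logarithm. The next lemma is the reason.

**Lemma 4.** *Let $(N_i,\xi_i)$ be i.i.d. in $[0,\infty)\times H$, with $EN_1<\infty$, $E\xi_1=0$ and $\|\xi_1\|\le B$. Put $S_n=\sum_{i\le n}\xi_i$. Then $\|S_n/n\|^2\max_{i\le n}N_i\to0$ a.s.*

*Proof.* For $i\le2^k$, let
$$Z_{ki}=2^{-k}\Big(B+\max_{n\le2^k}\Big\|\sum_{j\le n,\,j\ne i}\xi_j\Big\|\Big)^2.$$
This variable is independent of $N_i$. Doob's inequality and $E\|S_n\|^4\le3B^4n^2$ give $EZ_{ki}^2\le C^2$ for a constant $C$. Conditioning on $N_i$ and using Markov's inequality, we obtain for $\varepsilon>0$
$$\sum_k\Pr\Big(\max_{i\le2^k}N_iZ_{ki}>\varepsilon2^k\Big)\le E\sum_k\min\Big\{2^k,\frac{C^2N_1^2}{\varepsilon^22^k}\Big\}\le\frac{4C}{\varepsilon}EN_1.$$
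For $2^{k-1}<n\le2^k$ and $i\le n$, we have $N_i\|S_n/n\|^2\le4N_iZ_{ki}/2^k$. The Borel–Cantelli lemma completes the proof. ∎

*Proof of Theorem 2.* Let $Y_i=\mathcal X_i-g$, $R_i=\|Y_i\|$, $N_i=N(\mathcal X_i)$ and $\xi_i=\psi(Y_i)$. By (2), $E\xi_i=0$.

*Linearization.* The map $\psi$ is Lipschitz, because $r|\phi(r)-\phi(t)|\le|\rho'(r)-\rho'(t)|+|r-t|$. Hence
$$e_i(t)=\sup_{0<\|h\|\le t}\|\psi(Y_i-h)-\psi(Y_i)+\psi'(Y_i)h\|\,/\,\|h\|$$
is uniformly bounded, and $Ee_1(t)\to0$ as $t\downarrow0$. Each $\psi'(Y_i)$ is a multiple of the identity plus an operator of rank at most one, both uniformly bounded. The strong laws for scalars and for Hilbert–Schmidt operators give $n^{-1}\sum_i\psi'(Y_i)\to\Gamma$ in operator norm.

Every $z\in M_n$ satisfies $\sum_i\psi(\mathcal X_i-z)=0$. By (4) and the strong law for $e_i(t)$, it follows that $\|S_n/n-\Gamma(z-g)\|\le o(1)\|z-g\|$. Therefore, almost surely and uniformly over $z\in M_n$,
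$$z-g=\Gamma^{-1}S_n/n+o(\|S_n\|/n)\quad\text{in }H.\tag{8}$$

*Part (a).* Lemma 3 and (7) give $g\in\mathcal F$. By (8) and Lemma 4, a.s. for large $n$ we have $N_i\|z-g\|^2\le1$ for all $i\le n$ and $z\in M_n$. For $\mathcal X_i\neq0$ this gives
$$w_i(z)\|\mathcal X_i\|_\infty\le\phi(R_i-N_i^{-1/2})\|\mathcal X_i\|_\infty=N_i.$$
Apply Lemma 2 with $\Lambda=N$, and identify the cluster points by (4).

*Part (b).* Fix an integer $K\ge16/\sigma_0^2$. For $n=2^k$, define
$$\mathcal A_k=\{U:N(U)\ge Kn,\ \sigma(U)\ge\sigma_0\},\qquad\pi_k=\tfrac n2\Pr(\mathcal X\in\mathcal A_k).$$
The hypothesis gives $\sum_k\pi_k=\infty$. Let $Z_k$ count the indices $i\in(n/2,n]$ for which
$$\mathcal X_i\in\mathcal A_k,\qquad\langle v_{\mathcal X_i},\Gamma^{-1}(S_n-\xi_i)\rangle\ge\tfrac12\sigma_0\sqrt n,\qquad\|S_n-\xi_i\|\le3B\sqrt n.\tag{9}$$

Condition on $\mathcal X_i=U\in\mathcal A_k$. The inner product in (9) is then a sum of $n-1$ centred i.i.d. variables, bounded by $B\|\Gamma^{-1}\|$ and of variance at least $\sigma_0^2$. By the Berry–Esseen theorem, the second condition has probability at least $1/4$ for large $k$, uniformly in $U$. The third fails with probability at most $1/9$.

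Hence $EZ_k\ge\pi_k/8$ for large $k$, while $EZ_k^2\le\pi_k+\pi_k^2$. The events $E_k=\{Z_k>0\}$ thus satisfy
$$\Pr(E_k)\ge\min\{1,\pi_k\}/128.$$
The blocks of indices are disjoint, so $\Pr(E_j\cap E_k)\le\min\{1,\pi_j\}\min\{1,\pi_k\}$ for $j\ne k$.

The Kochen–Stone lemma [7] gives $\Pr(E_k\text{ i.o.})\ge1/C$ whenever $\sum\Pr(E_k)=\infty$ and $\Pr(E_j\cap E_k)\le C\Pr(E_j)\Pr(E_k)$ for $j\neq k$. It applies here, for large indices, with $C=128^2$. The event $\{E_k\text{ i.o.}\}$ is invariant under finite permutations of the observations, so it has probability one by the Hewitt–Savage law.

Almost surely, then, (9) holds for some $i$ at arbitrarily large $n$. For these $n$, (8) shows that $h=z-g$ satisfies $\|h\|=O(n^{-1/2})$ and $\langle v_{\mathcal X_i},h\rangle\ge\sigma_0/(3\sqrt n)$, uniformly over $z\in M_n$. Choose $r_0>0$ with $\phi(2r_0)\ge1/2$. If $R_i\ge r_0$ and $n$ is large, then
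$$\|\mathcal X_i-z\|\le R_i-\langle v_{\mathcal X_i},h\rangle+\frac{\|h\|^2}{2R_i}\le R_i-\frac{\sigma_0}{4\sqrt n}\le R_i-N_i^{-1/2}.$$
If $R_i<r_0$ and $n$ is large, then $w_i(z)\ge1/2$. By (6) and (7), in both cases $w_i(z)\|\mathcal X_i\|_\infty\ge N_i/2\ge Kn/2$. Now (1), (3) and $\sum_jw_j(z)\le n$ give
$$\|z\|_\infty\ge m(z)\ge\frac{w_i(z)m(\mathcal X_i)}n\ge\frac K{2C_0}-\frac{B+\|z\|}n.$$
The last term tends to zero and $K$ is arbitrarily large, which proves (b). ∎

For losses with a rejection point, the test takes an explicit form. Put
$$Q_q(U)=\min\{\|U\|_\infty^{\,q},\ |R(U)-c|^{-2}\},\qquad\text{with }0^{-2}=\infty.$$

**Corollary 1.** *Assume (R). Let $q=1/2$ for Tukey's loss and $q=2/3$ for Hampel's. Then*
$$EN(\mathcal X)<\infty\iff g\in\mathcal F\ \text{ and }\ EQ_q(\mathcal X)<\infty.$$
*In particular, $g\in\mathcal F$ and $E\|\mathcal X\|_\infty^q<\infty$ together imply strong consistency in $d_\infty$.*

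*Proof.* On $[0,\infty)$, $\phi(r)$ lies between two positive multiples of $(c-r)_+^\kappa$, where $\kappa=2$ for Tukey's loss and $\kappa=1$ for Hampel's. In both cases $q=2/(2+\kappa)$. Fix $U\ne0$ and write $s=\|U\|_\infty$, $\delta=|R-c|$ and $t=N^{-1/2}$. By Lemma 3 and (7), it suffices to prove
$$N\le C(s\phi(R)+Q_q),\qquad Q_q\le C(1+N).$$

If $t\le\delta$, then (6) forces $R<c$, and $N\le Cs(2\delta)^\kappa\le C's\phi(R)$. If $t>\delta$, then $N<\delta^{-2}$ and $N\le Cs(2t)^\kappa$, so $N\le C's^q$. This proves the first inequality.

For the second, we may assume $N<Q_q/4$. Then $t>2\delta$, so $R-t\le c-t/2$. If $t\le2c$, (6) gives $s(t/2)^\kappa\le CN$, so $s^q\le C'N$. If $t>2c$, (6) gives $s=N<(2c)^{-2}$. ∎

A stronger moment condition gives the rate of convergence. Its proof uses empirical processes, as has been done for the fuzzy mean [10].

**Theorem 3.** *Let $\rho$ be Tukey's loss and $D=D^\ell_\theta$. Assume (R) and*
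$$E\big[\phi(R(\mathcal X))^2\|\mathcal X\|_\infty^2+Q_{2/3}(\mathcal X)\big]<\infty.$$
*Then $g\in\mathcal F$. For any measurable choice $\hat g_n\in M_n$, the process $\sqrt n(\hat g_n-g)$ converges weakly in $\ell^\infty(\mathbb I)$ to a tight centred Gaussian process. In particular, $d_\infty(\hat g_n,g)=O_P(n^{-1/2})$.*

*Proof.* Lemma 3 gives $g\in\mathcal F$. Rescale so that $c=1$, and write $P_n$ for sample averages. Put $Y=\mathcal X-g$, $R=\|Y\|$, $\delta=|R-1|$ and $\lambda=(1-R^2)_+$. The variable
$$\Lambda=1+\lambda^4\|\mathcal X\|_\infty^2+Q_{2/3}(\mathcal X)$$
is integrable. On $\{R\le1\}$ we have $\delta\le\lambda\le2\delta$. Distinguishing whether $\delta^3\|\mathcal X\|_\infty\le1$ or not, we obtain
$$\|\mathcal X\|_\infty^{2/3}\le\Lambda,\qquad\lambda\|\mathcal X\|_\infty\le2\Lambda\qquad\text{on }\{R\le1\}.\tag{10}$$

The function $t\mapsto t_+^2$ has a Lipschitz derivative. Therefore, for $\|h\|\le1$,
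$$\big|\phi(\|Y-h\|)-\lambda^2-4\lambda\langle Y,h\rangle\big|\le C\|h\|^2\,\mathbf 1\{R\le1+\|h\|\}.$$
Let $h_n=\hat g_n-g$, $W_n=n^{-1}\sum_iw_i(\hat g_n)$ and $L_nh=4P_n[\lambda\langle Y,h\rangle Y]$. For large $n$, (3) gives the following identity of functions on $\mathbb I$:
$$W_nh_n=S_n/n+L_nh_n+r_n,\qquad\|r_n\|_\infty\le C\|h_n\|^2P_n\big[\|Y\|_\infty\mathbf 1\{R\le1+\|h_n\|\}\big].\tag{11}$$

By (8), $\|h_n\|=O_P(n^{-1/2})$. By (8) and Lemma 4, eventually $Q_{2/3}(\mathcal X_i)\|h_n\|^2<1$ for all $i\le n$. Then $\delta_i\le\|h_n\|$ forces $Q_{2/3}(\mathcal X_i)=\|\mathcal X_i\|_\infty^{2/3}$. Together with (10), this shows that every observation in the remainder bound satisfies $\|\mathcal X_i\|_\infty\le\Lambda_i^{3/2}$. Since
$$\sum_{i\le n}\Lambda_i^{3/2}\le\max_{i\le n}\Lambda_i^{1/2}\sum_{i\le n}\Lambda_i=o(n^{3/2})\quad\text{a.s.},$$
we get $\|r_n\|_\infty=o_P(n^{-1/2})$.

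Next, let $j\in\{1,2\}$ and let $\omega=\omega(\mathcal X)\ge0$ satisfy $F=\omega\|\mathcal X\|_\infty\in L^j$. Take an $\varepsilon$-net of directions. For each $u$ in it, split $(0,1]$ into $O(\varepsilon^{-j})$ intervals $(\alpha,\beta]$ on which $E[F^{j-1}\omega\mathcal X(u,\cdot)]$ varies by at most $\varepsilon^j$. The brackets
$$[\,\omega\mathcal X(u,\beta)-\varepsilon F,\ \ \omega\mathcal X(u,\alpha+)+\varepsilon F\,]$$
cover $\{\omega\mathcal X(t):t\in\mathbb I\}$. They have $L^j$-size $O(\varepsilon)$, and their number is polynomial in $1/\varepsilon$.

A class with polynomial $L^2$ bracketing numbers is Donsker [20, Theorem 19.5]. Take $j=2$ and $\omega=\lambda^2$, and subtract the one-dimensional class $\{\lambda^2g(t)\}$. By Lemma 3 the resulting functions have mean zero. So $S_n/\sqrt n$ has a tight centred Gaussian limit in $\ell^\infty(\mathbb I)$.

Now take $j=1$ and $\omega=\lambda$, as (10) permits. Since $\|Y\|\le1$ where $\lambda>0$, any $f$ in a bracket $[f_-,f_+]$ satisfies
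$$\|(P_n-P)[fY]\|\le\|(P_n-P)[f_-Y]\|+(P_n+P)(f_+-f_-).$$
The strong law in $H$ therefore shows that $L_n\to L$ a.s. in the norm of operators $H\to\ell^\infty(\mathbb I)$, where $(Lh)(t)=4E[\lambda\langle Y,h\rangle Y(t)]$. Also $W_n\to W=E\lambda^2>0$. From (8) and (11),
$$\sqrt n\,h_n=W^{-1}(\mathrm{Id}+L\Gamma^{-1})S_n/\sqrt n+o_P(1)\quad\text{in }\ell^\infty(\mathbb I).$$
For $D^\ell_\theta$ we have $\|\cdot\|\le C\|\cdot\|_\infty$, so this linear map is continuous on the uniformly closed span of $\mathcal F$. The continuous mapping theorem finishes the proof. ∎

## 4 Examples

In both examples, $p=1$ and $D=d_2$.

**Example 1 (the exponents are sharp).** Let $\rho$ be Tukey's or Hampel's loss, with $q$ as in Corollary 1. Let $e$ be the crisp number $1$, a unit vector of $H$. Choose $r>0$ so small that $y\mapsto\rho(\|y\|)$ has Hessian at least $\frac12\mathrm{Id}$ on $\|y\|\le4r$.

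For $t\ge t_0$, with $t_0$ large, let $V_t$ have levels $[c/2-t,\,c/2+t]$ for $\alpha\le((c+1/t)^2-c^2/4)/t^2$, and $\{c/2\}$ otherwise. Then
$$\|V_t\|=c+1/t,\qquad\|V_t\|_\infty=t+c/2,\qquad\langle V_t,e\rangle=c/2.$$
Let $\mathcal X$ equal $re$ or $-re$, each with probability $(1-\varepsilon)/2$. With probability $\varepsilon$, let it equal $V_T$, where $T\ge t_0$ is random.

The function $\frac12[\rho(\|z-re\|)+\rho(\|z+re\|)]-\rho(r)$ is at least $\|z\|^2/4$ for $\|z\|\le3r$, and at least $\rho(2r)-\rho(r)>0$ otherwise. On the other hand,
$$\rho(\|V_t-z\|)-\rho(c)\ge-C\min\{\|z\|^2,1\}.$$
So $M=\{0\}$ for small $\varepsilon$. Moreover, $\Gamma\ge\frac{1-\varepsilon}2\mathrm{Id}$, and (R) holds. The vector $e$ is an eigenvector of $\Gamma$, and $\xi$ takes only the values $0$ and $\pm\rho'(r)e$. Hence $\sigma(\mathcal X)$ is a positive multiple of $|\langle v_{\mathcal X},e\rangle|$, which is bounded away from zero.

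By Theorem 2 and Corollary 1, the estimator is strongly consistent in $d_\infty$ exactly when $ET^q<\infty$. If $\Pr(T>t)=(t_0/t)^q$, all moments of $\|\mathcal X\|_\infty$ of order below $q$ are finite, yet the supports of the estimates are a.s. not uniformly bounded. This happens although the data are $D$-bounded and every $V_t$ has zero population weight.

The restriction on $\sigma$ in Theorem 2(b) cannot be deleted. To see this, centre the levels of $V_t$ at $0$ and use the threshold $(c+1/t)^2/t^2$. Then (R) and $\|V_t\|=c+1/t$ still hold, but $V_t\perp e$. The M-estimate $z_n$ of the crisp observations alone is crisp, with $\|z_n\|\le r$ and $\|V_t-z_n\|>c$. It is therefore stationary for the full sample criterion. Since $\psi$ is Lipschitz, for small $\varepsilon$ that criterion is a.s. eventually strictly convex on $\|z\|\le3r$. By (4), eventually $M_n=\{z_n\}$, and $\|z_n\|_\infty=\|z_n\|\to0$ whatever the law of $T$.

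**Example 2 (a restriction on the loss is needed).** Let $\rho(r)=\sqrt r$, which is admissible in [17, Theorem 2], and take the referential $[-1,1]$. Let $\Pr(R\le r)=r^{1/20}$ on $[0,1]$. Give $\mathcal X$ the levels $[-1,1]$ for $\alpha\le R^2$, and $\{0\}$ otherwise, so that $\|\mathcal X\|=R$.

If $\|z\|=5t\in(0,1]$, then $\|\mathcal X-z\|\ge|R-5t|$. Thus $\rho(\|\mathcal X-z\|)-\rho(R)$ is at least $\sqrt t$ on $\{R\le t\}$, and at least $-5t/\sqrt R$ elsewhere. Consequently
$$J_P(z)\ge t^{11/20}-5t\,E[R^{-1/2};R>t]\ge\tfrac49t^{11/20}>0.$$
So the crisp number $0$ is the unique M-location value, and all hypotheses of [17, Theorem 2] hold. Since $\rho$ is strictly increasing, projection shows that every M-estimate lies in the convex hull of the sample. Its support is therefore $[-1,1]$, and its $d_\infty$-distance from $0$ is a.s. equal to $1$ for every $n$.

## 5 Concluding remarks

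For Tukey's, Hampel's and Huber's losses, the consistency theorem of [17] holds uniformly over all levels, with (5) in place of a compact referential. Under (R), the condition $EN(\mathcal X)<\infty$ suffices, and it is exact when the directional variances are bounded away from zero.

These moment conditions do not conflict with breakdown results in the Hilbert norm, such as those of [9, 17]. An observation at moderate $D$-distance from the centre can have an arbitrarily wide support.

An exact test remains open when the Hessian is singular or the directional variances approach zero. It would also be useful to know for which distributions $d_\infty$-consistency holds when the weight is infinite at zero.
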